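\documentclass{article}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\impl}{\supset}
\newcommand{\seq}[2]{#1\Rightarrow #2}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\lev}[1]{\lVert #1\rVert}
\newcommand{\judge}[4]{#1\,\rfloor\,#2\vdash #3:#4}
\newcommand{\gfp}{\mathsf{gfp}\,}
\newcommand{\oo}{\mathbb{O}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Fin}{\mathcal{F}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\EQ}{\mathsf{EQ}}
\newcommand{\THREE}{\mathsf{THREE}}
\newcommand{\TwoExp}{\textnormal{\textsf{2-EXPTIME}}}
\newcommand{\New}{\mathsf{new}\,}
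\newcommand{\Set}{\mathsf{set}}
\newcommand{\Leaf}{\mathsf{leaf}}
\newcommand{\Rec}{\mathsf{rec}\,}
\newcommand{\Go}{\mathsf{go}}
\newcommand{\add}{\mathrel{{+}{=}}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}
\title{The Cost of Decontraction:\\
A Complexity Dichotomy for Equality of Finitary Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the coinductive approach to proof search of Esp\'{\i}rito Santo, Matthes and Pinto, the solution space of an implicational sequent is a possibly infinite lambda-term with sums, called a forest. It is denoted by a finite typed term with fixed points, whose semantics relies on an operation called decontraction. We determine how hard it is to decide whether two typable terms of this calculus denote the same forest. The problem is \TwoExp-complete, already for the fixed type $((p\impl p)\impl p)\impl p$. More generally, for every fixed sequent it is either in polynomial time or \TwoExp-complete, and the second case occurs exactly when the solution space of the sequent cannot be denoted without decontraction. At those sequents, terms of size polynomial in $m$ can denote different forests that agree to depth $2^{2^m}$, and every sound and complete proof system for equality, with proofs checkable in polynomial time, needs exponentially long proofs. The lower bound uses the freedom, granted by the typing rules, to annotate a fixed point with only part of its context. Without that freedom, or without decontraction, single exponential time suffices. The main step encodes an explicit decontraction, for which the calculus has no constructor, by comparing two cycles of different lengths.
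\end{abstract}

\section{Introduction}\label{sec:intro}

Every finite notation for infinite objects raises the question of when two expressions name the same object. We ask it of the notation for solution spaces of proof search introduced by Esp\'{\i}rito Santo, Matthes and Pinto~\cite{EMP21}. In their work, all ways of applying the rules of intuitionistic implicational logic bottom-up to a sequent $\sigma$ are collected in one coinductive lambda-term $\Sol(\sigma)$, with formal sums at the choice points. Terms of this kind are called \emph{forests}. They are identified up to bisimilarity, each sum being read as a set.

The notation is a typed lambda-calculus with sums and a fixed-point operator, whose terms are the \emph{finitary forests}. Ordinary fixed points would not be enough, because a search may return to an earlier goal with additional copies of its hypotheses. An occurrence of a fixed-point variable is therefore allowed to mention more hypotheses than its binder does. In the semantics, \emph{decontraction} supplies the alternatives that the copies make available. The main theorem of~\cite{EMP21} is the equation $\sem{\Fin(\sigma)}=\Sol(\sigma)$, for a finitary forest $\Fin(\sigma)$ computed from $\sigma$. Questions such as inhabitation and finiteness can then be answered by recursion on a finite term~\cite{EMP19a,EMP19b}.

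One would like to treat equality of forests in the same way. It is the relation in which the main theorem is stated. It is what a simplification of finitary forests has to preserve. Since sums are sets, it is even needed to tell how many alternatives a sum has. It is remarked in~\cite{EMP21} that equality is undecidable for arbitrary forests, but the finitary case is not examined there, nor, as far as we know, in later work. Neighbouring results suggest a moderate cost. The corresponding problem is polynomial for cyclic lambda-terms without sums~\cite{GR14}, and at most exponential for nondeterministic systems that generate names and store boundedly many of them~\cite{MRT15}.

We show that equality of typable finitary forests is decidable and \TwoExp-complete. Moreover, the cost is tied precisely to the need for decontraction. Fix any sequent $\sigma$. If $\Sol(\sigma)$ can be denoted with ordinary fixed points, then equality of finitary forests typed by $\sigma$ is decidable in polynomial time. Otherwise it is \TwoExp-complete (Theorem~\ref{thm:dichotomy}).

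Under decontraction, a variable behaves like a register that holds a growing set of names, and the overlaps of $n$ such sets can carry exponentially many bits. This explains the upper bound. The difficulty with the lower bound is that the calculus offers very little control over these registers. A decontraction happens only when a cycle is closed, so the body of a fixed point is always seen first without it. Moreover, a term is a tree with back edges, and the control graph of a program may unfold into an exponentially large tree. We deal with the first obstacle by comparing a cycle of length two with a delayed cycle of length one, whose first passes cancel (Lemma~\ref{lem:update}). We deal with the second by keeping the program counter in the sets themselves.

The results are the following.
\begin{enumerate}
\item A decision procedure for equality of typable finitary forests, running in doubly exponential time. It runs in single exponential time if the terms use no decontraction, or if all their fixed points are annotated with the whole context, as those of $\Fin(\sigma)$ are (Theorem~\ref{thm:upper}).
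\item \TwoExp-hardness, for the full typed calculus, at every sequent whose solution space needs decontraction, and the resulting dichotomy (Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}).
\item At those sequents, a doubly exponential lower bound on the depth of observation needed to separate two forests, and an exponential lower bound on proofs of equality (Corollaries~\ref{cor:depth} and~\ref{cor:proofs}). Neither rests on a complexity assumption.
\end{enumerate}
The lower bounds concern the comparison of two arbitrary typable terms. Comparing one term with $\Sol(\sigma)$ itself takes only polynomial space (Proposition~\ref{prop:pspace}).

Section~\ref{sec:background} recalls the calculus. Section~\ref{sec:growth} recasts decontraction and describes the sequents whose sums grow without bound. Section~\ref{sec:upper} gives the decision procedure. Section~\ref{sec:equations} builds operations on equations, which Section~\ref{sec:lower} uses to prove the lower bound. Section~\ref{sec:application} draws consequences, and Section~\ref{sec:final} discusses related work.

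\section{Background}\label{sec:background}

We recall what is needed from~\cite{EMP21}, and state the decision problem.

\subsection{Forests and solution spaces}

Every type has the form $\vec A\impl p$ with $p$ an atom, called its \emph{target}. A context $\Gamma$ is a finite set of declarations $x:A$ of distinct variables, and $|\Gamma|$ is the set of their types. We think of each variable as carrying its type. A sequent is a pair $\sigma=(\seq\Gamma A)$. The letter $\rho$ is reserved for \emph{atomic} sequents $\seq\Gamma p$, and $p$ is then the \emph{goal}.

Forests and their summands are generated coinductively by
\[
N::=\lambda x^A.N\mid E_1+\dots+E_n\qquad\qquad E::=x\tup{N_1,\dots,N_k}\qquad(n,k\ge0).
\]
The variable $x$ is the \emph{head} of the summand, and $\oo$ is the empty sum. Typing is also coinductive. An abstraction $\lambda x^A.N$ has type $A\impl B$ in $\Gamma$ if $N$ has type $B$ in $\Gamma,x:A$. A sum has type $p$ in $\Gamma$ if, for each summand $x\tup{N_j}_j$, there is a declaration $(x:\vec B\impl p)\in\Gamma$ such that each $N_j$ has type $B_j$. All our forests are typable, so they have finitely many free variables and are of the form $\lambda\vec y.\sum_iE_i$.

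Equality of forests is bisimilarity up to renaming of bound variables, with sums read as sets. We use its finite approximations. For forests of the same type, $N=_0N'$ always holds. We have $\lambda\vec y.\sum_iE_i=_{k+1}\lambda\vec y.\sum_{i}E'_{i}$ if, for each summand $x\tup{N_j}_j$ of either side, the other side has a summand $x\tup{N'_j}_j$ with $N_j=_kN'_j$ for all $j$. These equivalence relations decrease with $k$. Since sums are finite, their intersection is equality. We put
\[
d(N,N'):=\sup\{k\mid N=_kN'\}\in\mathbb N\cup\{\infty\},
\]
so that $N=N'$ iff $d(N,N')=\infty$.

The \emph{solution space} of a sequent is defined corecursively, with $\Delta:=\Gamma,\vec x:\vec A$, by
\[
\Sol(\seq\Gamma{\vec A\impl p}):=\lambda\vec x.\sum_{(y:\vec B\impl p)\in\Delta}y\tup{\Sol(\seq\Delta{B_j})}_j .
\]
A \emph{member} of a forest is a finite or infinite lambda-term obtained by keeping one summand of each sum encountered. The members of $\Sol(\sigma)$ are the \emph{solutions} of $\sigma$, and every member of a forest typed by $\sigma$ is a solution of $\sigma$.

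Write $\Theta\le\Theta'$ if $\Theta\subseteq\Theta'$ and $|\Theta|=|\Theta'|$. The \emph{decontraction} $[\Theta'/\Theta]N$ is then obtained by replacing, corecursively and without capture, each summand $z\tup{N_j}_j$ with $(z:B)\in\Theta$ by the sum of all $w\tup{N_j}_j$ such that $w=z$ or $(w:B)\in\Theta'\setminus\Theta$. Heads outside $\dom(\Theta)$ are left alone. The notations $\rho\le\rho'$ and $[\rho'/\rho]$ apply to atomic sequents with the same goal, and refer to their contexts.

\subsection{Finitary forests}

Finitary forests are generated inductively by
\[
T::=\lambda x^A.T\mid\gfp X^\rho.E_1+\dots+E_n\mid X^\rho\qquad\qquad E::=x\tup{T_1,\dots,T_k}.
\]
Their typing rules are in Figure~\ref{fig:typing}. We omit $\Xi$ when it is empty, and say that $T$ is \emph{typed by} $\seq\Gamma A$ if $\Gamma\vdash T:A$. Weakening is admissible in both contexts. A plain sum of type $p$ abbreviates $\gfp X^{\seq{}p}.\sum_iE_i$, with $X$ unused.

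\begin{figure}[tb]
\caption{Typing rules for finitary forests}\label{fig:typing}
\begin{gather*}
\frac{(X:\rho)\in\Xi\quad\rho\le\rho'=(\seq{\Theta'}p)\quad\Theta'\subseteq\Gamma}{\judge\Xi\Gamma{X^{\rho'}}p}
\qquad
\frac{\judge\Xi{\Gamma,x:A}TB}{\judge\Xi\Gamma{\lambda x^A.T}{A\impl B}}\\[1.5ex]
\frac{\forall i,\ \judge{\Xi,X:\rho}\Gamma{E_i}p\quad\rho=(\seq\Theta p)\quad\Theta\subseteq\Gamma}{\judge\Xi\Gamma{\gfp X^\rho.\sum_iE_i}p}
\qquad
\frac{(x:\vec B\impl p)\in\Gamma\quad\forall j,\ \judge\Xi\Gamma{T_j}{B_j}}{\judge\Xi\Gamma{x\tup{T_j}_j}p}
\end{gather*}
\end{figure}

A typable term is interpreted in an environment $\xi$, which assigns a forest to each $X^\rho$ declared in $\Xi$:
\begin{align*}
\sem{X^{\rho'}}_\xi&=[\rho'/\rho]\,\xi(X^\rho), &
\sem{\lambda x^A.T}_\xi&=\lambda x^A.\sem T_\xi,\\
\sem{\gfp X^\rho.\textstyle\sum_iE_i}_\xi&=\nu N.\textstyle\sum_i\sem{E_i}_{\xi[X^\rho\mapsto N]}, &
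\sem{x\tup{T_j}_j}_\xi&=x\tup{\sem{T_j}_\xi}_j .
\end{align*}
Here $\nu$ denotes the unique solution of a guarded equation, and an empty $\xi$ is omitted. This is the general-purpose interpretation of~\cite{EMP21}, where it is shown to preserve types.

We call $T$ \emph{strict} if every occurrence of a fixed-point variable has the same annotation as its binder. All its decontractions are then identities. We call $T$ \emph{fully annotated} if $\Theta=\Gamma$ in every use of the $\mathsf{gfp}$ rule. The equivalence theorem~\cite[Theorem~2]{EMP21} provides a term $\Fin(\sigma)$, typed by $\sigma$, with
\[
\sem{\Fin(\sigma)}=\Sol(\sigma).
\]
The only further property of $\Fin(\sigma)$ that we use is that it is fully annotated, which holds by its definition.

\begin{definition}[Equality problem]
For a sequent $\sigma$, the problem $\EQ(\sigma)$ asks, given $T$ and $T'$ typed by $\sigma$, whether $\sem T=\sem{T'}$. In the problem $\EQ$, the sequent is part of the input.
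\end{definition}

The size of an input is its length, annotations included. Typing can be checked in polynomial time. Hardness refers to polynomial-time many-one reductions.

\begin{example}\label{ex:three}
Our running example, taken from~\cite{EMP21}, is $\THREE:=((p\impl p)\impl p)\impl p$. With $f:(p\impl p)\impl p$ and $y,z:p$, its solution space is denoted by
\[
\lambda f.f\tup{\lambda y.\gfp Y^{\seq{f,y}p}.\;f\tup{\lambda z.Y^{\seq{f,y,z}p}}+y}.
\]
Each turn of the cycle adds one more variable to the sum.
\end{example}

\section{Decontraction and the growth of sums}\label{sec:growth}

This section prepares both bounds. We first place decontraction in a class of operations that is closed under composition. We then identify the pattern in proof search that makes sums grow.

\subsection{Valuations}

\begin{definition}[Valuation]
A \emph{valuation} $\theta$ maps each variable $z$ to a finite nonempty set of variables of the same type, with $\theta(z)=\{z\}$ for all but finitely many $z$. We put $\theta(W):=\bigcup_{w\in W}\theta(w)$ and $(\theta\theta')(z):=\theta(\theta'(z))$. Valuations act on forests corecursively:
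\[
\theta(\lambda y.N):=\lambda y.\theta N\quad(y\text{ fresh for }\theta),\qquad
\theta\Bigl(\sum_iz_i\tup{N_{ij}}_j\Bigr):=\sum_i\sum_{c\in\theta(z_i)}c\tup{\theta N_{ij}}_j .
\]
\end{definition}

We write $\theta[y\mapsto c]$ for $\theta$ with its value at $y$ changed to $\{c\}$. A variable that is viewed as an element of some $\theta(z)$ is also called a \emph{name}.

\begin{lemma}[Action of valuations]\label{lem:valuations}\leavevmode
\begin{enumerate}
\item $\theta(\theta'N)=(\theta\theta')N$, and $N=_kN'$ implies $\theta N=_k\theta N'$.
\item $\theta(\lambda y.N)=\lambda c.\,\theta[y\mapsto c]N$, for any $y$ and fresh $c$.
\item Every decontraction is the action of a valuation $\delta$ with $\delta\delta=\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Both claims of item~1 follow from the definition by induction on the approximation depth. Item~2 is renaming of the bound variable. For $[\Theta'/\Theta]$, let $\delta(z):=\{z\}\cup\{w\mid(w:B)\in\Theta'\setminus\Theta\}$ when $(z:B)\in\Theta$, and $\delta(z):=\{z\}$ otherwise. The added variables $w$ lie outside $\dom(\Theta)$, so $\delta$ fixes them, and $\delta\delta=\delta$.
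\end{proof}

\subsection{Bounded sequents and pumps}

A \emph{search step} from $\seq\Delta p$ selects a declaration $(x:\vec B\impl p)\in\Delta$ and an argument type $B_j=\vec A\impl r$. It \emph{binds} fresh variables $\vec y$ and leads to $\seq{\Delta,\vec y:\vec A}r$. A \emph{path} is a finite, possibly empty, sequence of consecutive steps. We say that $\rho$ \emph{reaches} the atom $r$ if some path from $\rho$ ends with goal $r$. A path from $\seq\Delta p$ can be \emph{replayed} from $\seq{\Delta'}p$ whenever $\Delta\subseteq\Delta'$, with fresh copies of the variables it binds.

For $\sigma=(\seq\Gamma{\vec A\impl p})$, let $\rho_\sigma:=(\seq{\Gamma,\vec x:\vec A}p)$. The sums in $\Sol(\sigma)$ are the forests $\Sol(\rho)$ for the endpoints $\rho$ of paths from $\rho_\sigma$. The sum $\Sol(\seq\Delta r)$ has exactly one summand for each variable of $\Delta$ with target $r$.

\begin{definition}[Bounded sequent, pump]
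A sequent $\sigma$ is \emph{bounded} if there is a common bound on the number of summands of the sums in $\Sol(\sigma)$. A \emph{pump} for $\sigma$ consists of
\begin{enumerate}
\item a path $\pi_0$ from $\rho_\sigma$ to some sequent $\rho$;
\item a path $\pi_1$ from $\rho$ to a sequent with the same goal, and a variable $y$ bound by $\pi_1$;
\item a path $\pi_2$ from $\rho$ to a sequent whose goal is the target of $y$.
\end{enumerate}
\end{definition}

\begin{lemma}[Pumps]\label{lem:pump}
A sequent is unbounded iff it has a pump. This property is decidable.
\end{lemma}
\begin{proof}
Given a pump, follow $\pi_0$, replay $\pi_1$ any number $m$ of times, and replay $\pi_2$. Each of the $m$ copies of $y$ heads a summand of the sum so reached.

Conversely, let $\sigma$ be unbounded and have $m$ atoms. All types met along paths are subformulas of $\sigma$, so a step binds boundedly many variables. Hence there is a path from $\rho_\sigma$, ending with some goal $r$, in which more than $m$ steps bind a variable with target $r$. Two of these steps start from sequents with the same goal. Let $\rho$ be the earlier of the two sequents. Take for $\pi_0$ the part of the path before $\rho$, for $\pi_1$ the part between the two sequents, and for $\pi_2$ the whole part after $\rho$.

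The available steps and the types they bind depend only on $(|\Delta|,p)$. These pairs form a finite graph, in which pumps can be searched for.
\end{proof}

\begin{example}[Example~\ref{ex:three} continued]
For $\THREE$, let $\pi_0$ and $\pi_2$ be empty, and let $\pi_1$ be the step that selects $f$.
\end{example}

\section{A decision procedure for equality}\label{sec:upper}

We read a finitary forest as a finite graph whose edges transform valuations. To compare two such graphs, it will be enough to remember which combinations of variables currently share a name.

\subsection{The graph of a finitary forest}

Let $T$ be typed by $\sigma$, with its bound variables renamed apart. Its \emph{nodes} are its $\mathsf{gfp}$-subterm occurrences. The typing derivation gives each node $u$ a sequent $\rho_u=(\seq{\Gamma_u}{p_u})$, which may differ from the annotation of $u$. This sequent is the endpoint of a path from $\rho_\sigma$. Let $N_u$ be the interpretation of $u$ in the environment that assigns $N_v$ to the fixed-point variable of each enclosing node $v$.

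Each argument of each summand at $u$ has the form $\lambda\vec y.U$, and gives an \emph{edge} $(\vec y,\delta,v)$ out of $u$. If $U$ is a node, then $v$ is that node and $\delta$ is the identity. If $U=X^{\rho'}$, then $v$ is the node that binds $X$, with annotation $\rho$ say, and $\delta$ is the valuation for $[\rho'/\rho]$. In both cases the argument denotes $\lambda\vec y.\delta N_v$. Let $x_i$ be the head of the $i$-th summand at $u$, and $(\vec y_{ij},\delta_{ij},v_{ij})$ its $j$-th edge. By Lemma~\ref{lem:valuations},
\begin{equation}\label{eq:unfold}
\theta N_u=\sum_i\sum_{c\in\theta(x_i)}c\,\bigl\langle\lambda\vec c_{ij}.\,\bigl(\theta[\vec y_{ij}\mapsto\vec c_{ij}]\,\delta_{ij}\bigr)N_{v_{ij}}\bigr\rangle_j\qquad(\vec c_{ij}\text{ fresh}).
\end{equation}

The sets $V_u$ of \emph{live} variables are the least sets such that $V_u$ contains the heads at $u$, and $\delta(V_v)\setminus\vec y\subseteq V_u$ for each edge $(\vec y,\delta,v)$ out of $u$. They can be computed in polynomial time.

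\begin{lemma}[Live variables]\label{lem:live}\leavevmode
\begin{enumerate}
\item The forest $\theta N_u$ depends only on the restriction of $\theta$ to $V_u$.
\item Every $z\in V_u$ is declared in $\Gamma_u$, and $\rho_u$ reaches the target of $z$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\theta$ and $\theta'$ agree on $V_u$, then they give the same heads in~\eqref{eq:unfold}, and the valuations they give for the arguments agree on $V_{v_{ij}}$. So $\theta N_u=_k\theta'N_u$ for all $k$, by induction.

For item~2, we check that the variables with the stated property satisfy the two closure conditions. The heads at $u$ are declared in $\Gamma_u$ and have target $p_u$. An edge $(\vec y,\delta,v)$ corresponds to a search step from $\rho_u$ to $\seq{\Gamma_u,\vec y}{p_v}$, and this context includes $\Gamma_v$. By replaying paths, $\rho_u$ reaches every atom that $\rho_v$ reaches. Finally, for $z\in\dom(\Gamma_v)$, the elements of $\delta(z)$ have the type of $z$ and, by the typing rules, are declared in $\Gamma_u,\vec y$.
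\end{proof}

\subsection{Profiles}

Let $T$ and $T'$ be typed by $\sigma$. A \emph{state} is a tuple $(u,\theta,u',\theta')$, where $u$ and $u'$ are nodes of $T$ and $T'$ with the same goal, and $\theta,\theta'$ are valuations. It \emph{holds to depth $k$} if $\theta N_u=_k\theta'N_{u'}$. The \emph{initial} state consists of the two outermost nodes, with valuations that send the leading bound variables of $T$ and $T'$ to the same fresh names. It holds to depth $k$ iff $\sem T=_k\sem{T'}$.

Let $E$ and $E'$ be summands at $u$ and $u'$ whose heads have the same type. Let $(\vec y,\delta,v)$ and $(\vec y\,',\delta',v')$ be their $j$-th edges. The $(E,E',j)$-\emph{successor} of the state is
\[
(v,\ \theta[\vec y\mapsto\vec c\,]\delta,\ v',\ \theta'[\vec y\,'\mapsto\vec c\,]\delta'),
\]
with the same fresh $\vec c$ on both sides.

\begin{definition}[Profile, summary]
In a state $(u,\theta,u',\theta')$, the \emph{profile} of a name $c$ is
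\[
\bigl(\{z\in V_u\mid c\in\theta(z)\},\ \{z\in V_{u'}\mid c\in\theta'(z)\}\bigr).
\]
The \emph{summary} of the state is $(u,u',P)$, where $P$ is the set of the profiles of all names.
\end{definition}

\begin{lemma}[Summaries suffice]\label{lem:summary}
Let $n$ be the size of $(\sigma,T,T')$. Suppose that, for each pair of nodes, at most $m$ different profiles occur in the states with those nodes that are reachable from the initial state. Then $\sem T=\sem{T'}$ can be decided in time $(n2^m)^{O(1)}$, and is equivalent to $\sem T=_h\sem{T'}$ for $h=n^22^m$.
\end{lemma}
\begin{proof}
The summary of a successor can be computed from $(u,u',P)$ alone. First add to $P$ the pair $(\{y_l\},\{y'_l\})$ for each fresh name $c_l$. Then replace every pair $(R,R')$ by
\[
\bigl(\{z\in V_v\mid\delta(z)\cap R\ne\emptyset\},\ \{z\in V_{v'}\mid\delta'(z)\cap R'\ne\emptyset\}\bigr).
\]
This is correct because $\delta(V_v)\subseteq V_u\cup\vec y$, and likewise on the other side.

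Let $c$ have profile $(R,R')$. By~\eqref{eq:unfold}, the summands of $\theta N_u$ with head $c$ come from the summands at $u$ with head in $R$, and similarly for $R'$. All these heads have the type of $c$. Hence the state holds to depth $k+1$ iff the following condition and its mirror image are met:
\begin{quote}
for every $(R,R')\in P$ and every summand $E$ at $u$ with head in $R$, there is a summand $E'$ at $u'$ with head in $R'$ such that all $(E,E',j)$-successors hold to depth $k$.
\end{quote}
By induction on $k$, holding to depth $k$ depends only on the summary.

There are at most $h$ reachable summaries, and we generate them from the initial one. Let $H_k$ be the set of those that hold to depth $k$. The condition above computes $H_{k+1}$ from $H_k$. These sets decrease, so they are constant from $k=h$ on. It remains to look up the initial summary in the limit.
\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
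Let $n$ be the size of the input.
\begin{enumerate}
\item $\EQ$ is decidable in time $2^{2^{O(n)}}$. If $\sem T\ne\sem{T'}$, then $d(\sem T,\sem{T'})\le2^{2^{O(n)}}$.
\item If each of $T$ and $T'$ is strict or fully annotated, then time $2^{O(n^2)}$ suffices.
\item For each bounded $\sigma$, the problem $\EQ(\sigma)$ is decidable in polynomial time.
\end{enumerate}
\end{theorem}
\begin{proof}
We bound $m$ in Lemma~\ref{lem:summary}. For item~1, take $m=4^n$.

For item~2, consider $R(c):=\{z\in\dom(\Gamma_u)\mid c\in\theta(z)\}$ in a reachable state. If $T$ is strict, then $R(c)$ has at most one element. Let $T$ be fully annotated, and order each $\Gamma_u$ from the outermost declaration to the innermost. We claim that $R(c)$ is a singleton or an initial segment of the variables of $\Gamma_u$ that have the type of $c$. This is true initially, and is preserved by binding fresh names and by descending to a node. Consider a return to an enclosing node $v$. Its annotation is $\rho_v$, so $\delta$ adds the same variables to all variables of $\Gamma_v$ of a given type. Thus $R(c)$ becomes either $R(c)\cap\dom(\Gamma_v)$ or the set of all variables of $\Gamma_v$ with the type of $c$. The claim follows. In both cases, a component $R(c)\cap V_u$ of a profile has at most $2n+1$ possible values, and we take $m=(2n+1)^2$.

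For item~3, let the sums of $\Sol(\sigma)$ have at most $s$ summands. If $\rho_u$ reaches $r$, then all variables of $\Gamma_u$ with target $r$ are heads in one sum of $\Sol(\sigma)$, so there are at most $s$ of them. By Lemma~\ref{lem:live}, $V_u$ has at most $s$ elements for each atom of $\sigma$. So $m$ depends only on $\sigma$.
\end{proof}

When one side is the solution space, names can be followed one at a time.

\begin{proposition}[Comparison with the solution space]\label{prop:pspace}
Given $\sigma$ and a term $T$ typed by $\sigma$, one can decide in polynomial space whether $\sem T=\Sol(\sigma)$.
\end{proposition}
\begin{proof}
Each occurrence of a sum in $\sem T$ has a sequent $\seq\Delta p$, where $\Delta$ extends the context of $\sigma$ by the variables bound above the sum. Call the sum \emph{saturated} if every variable of $\Delta$ with target $p$ heads a summand. If $\sem T=\Sol(\sigma)$, all sums are saturated. Conversely, an induction on $k$ shows that a typed forest whose sums are all saturated is $=_k$ to the solution space of its sequent.

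By~\eqref{eq:unfold}, the sums of $\sem T$ are the forests $\theta N_u$ found by following edges from the outermost node. To find an unsaturated one, guess the edges one by one, and guess the missing name $c$ either at the start or when it is bound. Store only $u$, the type of $c$, and $\{z\in V_u\mid c\in\theta(z)\}$. Accept if $c$ has target $p_u$ and the stored set contains no head at $u$. Savitch's theorem completes the proof.
\end{proof}

\section{Programming with equations}\label{sec:equations}

An equation between two forests with free variables can be read as a predicate on valuations: it is true of those that make its sides equal. In this section we express inclusion tests in this way, and close such predicates under conjunction, disjunction, generation of a name, decontraction and recursion.

Throughout, $\sigma$ is a fixed unbounded sequent with a fixed pump. Let $\pi_0$ end in $\seq\Delta p$, let the distinguished variable $y$ have type $B=\vec B\impl r$, and let $\ell\ge1$ be the length of $\pi_1$. \emph{Data variables} are the variables of type $B$ outside $\dom(\Delta)$. A \emph{data valuation} maps data variables to sets of data variables and fixes all other variables.

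\subsection{Sets and pairs}

For a type $A=\vec A\impl p'$, let $\oo_A:=\lambda\vec x.\oo$, a term of type $A$. A search step that selects $x:\vec A\impl p'$ and the argument $j$, and binds $\vec y$, determines the one-hole context
\[
x\tup{\oo_{A_1},\dots,\oo_{A_{j-1}},\ \lambda\vec y.[\;],\ \oo_{A_{j+1}},\dots,\oo_{A_k}}.
\]
Composing these along $\pi_0$, $\pi_1$ and $\pi_2$ gives contexts $C_0$, $C_1$ and $C_2$. We include in $C_0$ the leading abstractions that take $\sigma$ to $\rho_\sigma$. The free variables of $C_1$ and $C_2$ are declared in $\Delta$. For a data variable $z$, let $C_1^z$ be $C_1$ with $y$ renamed to $z$. All other bound variables of $C_1$ and $C_2$ are chosen fresh at each use. Define
\begin{align*}
\New z.N&:=C_1^z[N],\\
\Set(N_1,\dots,N_m)&:=\New z.N_1+\dots+\New z.N_m\qquad(z\text{ fresh}),\\
\Leaf(W)&:=C_2\bigl[\textstyle\sum_{w\in W}w\tup{\oo_{B_j}}_j\bigr]\qquad(W\text{ a finite set of data variables}),\\
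M::N&:=\Set\bigl(\Set(\Set(M),\oo),\ \Set(\Set(N))\bigr).
\end{align*}
The second line is well-formed because $C_1^z[N]$ is a single summand. The last line is Wiener's ordered pair~\cite{Wie14}, which mentions each component only once. We let $::$ associate to the right.

These constructors apply to forests and to finitary forests alike, and commute with interpretation. They take arguments of type $p$ to results of type $p$, in any context that contains $\Delta$ and the free data variables. A data valuation $\theta$ commutes with $\Set$ and $::$, and satisfies
\[
\theta\,\Leaf(W)=\Leaf(\theta(W)),\qquad\theta(\New z.N)=\New c.\,\theta[z\mapsto c]N\quad(c\text{ fresh}).
\]

\begin{example}[Example~\ref{ex:three} continued]
For $\THREE$ we have $\ell=1$, $C_0=\lambda f.[\;]$, $\New z.N=f\tup{\lambda z.N}$ and $\Leaf(W)=\sum_{w\in W}w$. Nothing is lost by keeping this case in mind.
\end{example}

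\begin{lemma}[Comparing constructors]\label{lem:constructors}\leavevmode
\begin{enumerate}
\item $\Leaf(W)=\Leaf(W')$ iff $W=W'$.
\item $d(\New z.N,\New z.N')=\ell+d(N,N')$.
\item $\Set(\vec N)=_{k+\ell}\Set(\vec N')$ iff every entry of either list is $=_k$ to an entry of the other.
\item $d(M::N,\ M'::N')=3\ell+\min(d(M,M'),d(N,N'))$.
\end{enumerate}
\end{lemma}
\begin{proof}
The context $C$ of a single step has one summand, and its arguments away from the hole are constant. So $C[N]=_{k+1}C[N']$ iff $N=_kN'$. Items~1--3 follow by iteration and the definition of $=_k$ on sums.

For item~4, we show that the pairs are $=_{k+3\ell}$ iff $M=_kM'$ and $N=_kN'$. Item~3, used three times, gives the implication from right to left. For the converse, note that $\oo=\Set()$ is not $=_{k+\ell}$ to any nonempty $\Set(\dots)$. So $\Set(\Set(M),\oo)$ can only be matched with $\Set(\Set(M'),\oo)$, and $\Set(\Set(N))$ only with $\Set(\Set(N'))$. For the same reason, $\Set(M)$ must then be matched with $\Set(M')$. Item~3 now yields $M=_kM'$ and $N=_kN'$.
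\end{proof}

\subsection{Connectives}

Let $\varepsilon:=(\seq{}p)$. The only $\rho'$ with $\varepsilon\le\rho'$ is $\varepsilon$, so a fixed-point variable annotated with $\varepsilon$ causes no decontraction.

\begin{definition}[Equation, level]
An \emph{equation} is a pair $\bT=(T^0,T^1)$ of finitary forests of type $p$, in a context consisting of $\Delta$ and data variables, whose free fixed-point variables are annotated with $\varepsilon$. Given an environment $\xi$, which we leave implicit, the \emph{level} of $\bT$ at a data valuation $\theta$ is
\[
\lev\bT_\theta:=d\bigl(\theta\sem{T^0}_\xi,\ \theta\sem{T^1}_\xi\bigr).
\]
\end{definition}

Thus $\bT$ is true at $\theta$ iff its level is $\infty$. We define one basic equation and three operations, with $i\in\{0,1\}$:
\begin{align*}
(z\sqsubseteq W)&:=\bigl(\Leaf(W\cup\{z\}),\ \Leaf(W)\bigr), &
(\bT\wedge\bU)^i&:=T^i::U^i,\\
(\bT\vee\bU)^i&:=\Set(T^0::U^i,\ T^1::U^{1-i}), &
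(\New z.\bT)^i&:=\New z.T^i .
\end{align*}
The disjunction is a standard device in lower bounds for bisimilarity~\cite{BGS92,JS08}.

\begin{lemma}[Connectives]\label{lem:connectives}
For every environment and every data valuation $\theta$:
\begin{enumerate}
\item $\lev{z\sqsubseteq W}_\theta=\infty$ iff $\theta(z)\subseteq\theta(W)$;
\item $\lev{\bT\wedge\bU}_\theta=3\ell+\min(\lev\bT_\theta,\lev\bU_\theta)$;
\item $\lev{\bT\vee\bU}_\theta=4\ell+\max(\lev\bT_\theta,\lev\bU_\theta)$;
\item $\lev{\New z.\bT}_\theta=\ell+\lev\bT_{\theta[z\mapsto c]}$, for fresh $c$.
\end{enumerate}
\end{lemma}
\begin{proof}
Items~1, 2 and~4 are instances of Lemma~\ref{lem:constructors}. For item~3, let $M^i:=\theta\sem{T^i}_\xi$ and $N^i:=\theta\sem{U^i}_\xi$. The forests to be compared are
\[
\Set(M^0::N^0,\ M^1::N^1)\quad\text{and}\quad\Set(M^0::N^1,\ M^1::N^0).
\]
If they are $=_{k+4\ell}$, then $M^0::N^0$ is matched by one of the entries on the right, so $N^0=_kN^1$ or $M^0=_kM^1$. Conversely, if $N^0=_kN^1$, match the entries in the order written. If $M^0=_kM^1$, match them crosswise.
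\end{proof}

\subsection{Explicit decontraction}

Let $W$ be a finite set of data variables and $z\notin W$ a further one. Put $\rho:=(\seq{z:B}p)$, and let $\rho'$ extend $\rho$ by the declarations $w:B$ for $w\in W$. Then $[\rho'/\rho]$ is the data valuation $\delta$ that maps $z$ to $\{z\}\cup W$ and fixes everything else. Passing from $\theta$ to $\theta\delta$ adds the names in $\theta(W)$ to $\theta(z)$.

We want an equation that is true at $\theta$ iff $\bT$ is true at $\theta\delta$. If we put $T^0$ and $T^1$ inside similar cycles, they are compared at $\theta$ before any decontraction happens. We use different cycles instead. With a fresh fixed-point variable $Z$, define
\begin{align*}
([z\add W]\bT)^0&:=\gfp Z^\rho.\;T^0::T^1::Z^{\rho'},\\
([z\add W]\bT)^1&:=T^0::\bigl(\gfp Z^\rho.\;T^1::Z^{\rho'}\bigr).
\end{align*}
A pair is a sum, so it can be the body of a $\mathsf{gfp}$. Both terms are typable, because the $\mathsf{gfp}$ rule allows the annotation to be a proper part of the context. If $T^i$ denotes $N^i$, the two terms denote the streams
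\[
\begin{array}{llllll}
N^0,&N^1,&\delta N^0,&\delta N^1,&\delta N^0,&\dots\\
N^0,&N^1,&\delta N^1,&\delta N^1,&\delta N^1,&\dots
\end{array}
\]
The entries without $\delta$ coincide.

\begin{lemma}[Explicit decontraction]\label{lem:update}
$\lev{[z\add W]\bT}_\theta=9\ell+\lev\bT_{\theta\delta}$.
\end{lemma}
\begin{proof}
Let $N^i:=\sem{T^i}_\xi$. The two sides denote $L$ and $N^0::K$, where
\[
L=N^0::N^1::\delta L,\qquad K=N^1::\delta K .
\]
By Lemma~\ref{lem:constructors}, the level we seek is $6\ell+s$, where $s:=d(\theta\delta L,\theta\delta K)$. Since $\delta\delta=\delta$,
\[
\delta L=\delta N^0::\delta N^1::\delta L,\qquad
\delta K=\delta N^1::\delta K=\delta N^1::\delta N^1::\delta K .
\]
With $t:=\lev\bT_{\theta\delta}$, this gives $s=\min(3\ell+t,\ 6\ell+s)$. If $t=\infty$, then $s=6\ell+s$, so $s=\infty$. If $t$ is finite, then so is $s$, and the minimum must be its first argument. In both cases $s=3\ell+t$.
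\end{proof}

\subsection{Recursion}

Write $\bX$ for the equation $(X_0^\varepsilon,X_1^\varepsilon)$. Let $\Phi$ be an equation whose two sides are plain sums. Each side may mention both $X_0$ and $X_1$, so we need a simultaneous fixed point. We obtain it by Beki\'c's elimination~\cite{Bek84}, using capture-avoiding substitution:
\[
(\Rec\bX.\Phi)^i:=\gfp X_i^\varepsilon.\Bigl(\Phi^i\bigl[\,\gfp X_{1-i}^\varepsilon.\Phi^{1-i}\big/X_{1-i}^\varepsilon\,\bigr]\Bigr).
\]
This is typable, by weakening, and has polynomial size in that of $\Phi$.

\begin{lemma}[Recursion]\label{lem:rec}
Let $M^i:=\sem{(\Rec\bX.\Phi)^i}_\xi$. Then
\begin{equation}\label{eq:system}
M^i=\sem{\Phi^i}_{\xi[X_0\mapsto M^0,\,X_1\mapsto M^1]}\qquad(i=0,1).
\end{equation}
\end{lemma}
\begin{proof}
We first show that~\eqref{eq:system} has at most one solution. Suppose that two environments are pointwise $=_k$. Then the two interpretations of any term are $=_k$, and those of a $\mathsf{gfp}$-term are $=_{k+1}$. This is proved by induction on the term, using Lemma~\ref{lem:valuations} for fixed-point variables. For a $\mathsf{gfp}$-term, if the two interpretations are $=_j$ with $j\le k$, then so are the extended environments, hence the arguments of the summands, and so the interpretations are $=_{j+1}$. It follows that two solutions of~\eqref{eq:system} that are $=_k$ are also $=_{k+1}$. They are therefore equal.

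Next, an induction on $T$ gives $\sem{T[U/X^\varepsilon]}_\xi=\sem T_{\xi[X\mapsto\sem U_\xi]}$, because $[\varepsilon/\varepsilon]$ is the identity. Hence, for each $i$, the forest $M^i$ together with $\sem{\gfp X_{1-i}^\varepsilon.\Phi^{1-i}}_{\xi[X_i\mapsto M^i]}$ solves the system. The two solutions so obtained coincide, so both are $(M^0,M^1)$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We now introduce games played on growing sets of names. We show that they simulate alternating exponential space, and that each of them can be turned into one equation of polynomial size. The dichotomy follows.

\subsection{Accumulation games}

\begin{definition}[Accumulation game]
An \emph{accumulation game} has a finite set $\Acc$ of \emph{accumulators}, one \emph{register} $a$, and a finite set $Q$ of \emph{labels} with an initial label $q_0$. A \emph{store} $s$ assigns a finite nonempty set of names to $a$ and to each accumulator. Initially these sets are pairwise distinct singletons. A \emph{position} is a pair $(q,s)$. Each label carries one of the following instructions, where $z\in\Acc$ and $W\subseteq\Acc\cup\{a\}$.
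\begin{itemize}
\item $\mathtt{and}(q_1,q_2)$: Attacker chooses the next label among $q_1$ and $q_2$.
\item $\mathtt{or}(q_1,q_2)$: Defender chooses it.
\item $\mathtt{add}(z,W,q_1)$, with $z\notin W$: add $s(W):=\bigcup_{w\in W}s(w)$ to $s(z)$, and go to $q_1$.
\item $\mathtt{fresh}(q_1)$: replace $s(a)$ by $\{c\}$ for a new name $c$, and go to $q_1$.
\item $\mathtt{test}(z,W)$: the play ends. Defender wins if $s(z)\subseteq s(W)$, and Attacker wins otherwise.
\end{itemize}
Defender wins all infinite plays.
\end{definition}

The choice of new names is immaterial. Note that $\mathtt{test}(z,\emptyset)$ is always won by Attacker, and $\mathtt{test}(z,\{z\})$ by Defender.

\begin{lemma}[Games simulate alternating exponential space]\label{lem:machine}
Fix an alternating Turing machine that uses space $2^{n^{O(1)}}$. From an input word one can compute in polynomial time an accumulation game in which Attacker has a winning strategy iff the machine accepts. If the machine is deterministic and accepts after $t$ steps, then Attacker cannot force a win in fewer than $t$ moves.
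\end{lemma}
\begin{proof}
We write programs in sequential style, with $z\add W$ for $\mathtt{add}$. Branches may rejoin, so that the size of a sequence of conditionals is the sum of their sizes.

Memory will be read through \emph{claims}. Attacker claims a value, and Defender either accepts, in which case the program continues with that value, or challenges. A challenge ends the play after finitely many moves. It will be won by Attacker if the claim is true and by Defender if it is false.

\emph{Bits.} A bit $\beta$ uses two accumulators $\beta_0,\beta_1$. It has value $i$ when $s(\beta_{1-i})\subsetneq s(\beta_i)$. To assign $i$, execute $\mathtt{fresh}$ and then $\beta_i\add\{\beta_{1-i},a\}$. The challenge to the claim that the value is $i$ is $\mathtt{test}(\beta_i,\{\beta_{1-i}\})$, which Defender wins exactly when the claim is false. Every bit is assigned at the start. Reading a bit does not change the store.

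\emph{Tables.} A table holds a subset of $\{0,1\}^m$. It uses accumulators $D$, $J$ and $S_{j,i}$, for $1\le j\le m$ and $i\in\{0,1\}$. The names in $s(D)\setminus s(J)$ are \emph{active}. We maintain that each active name lies, for every $j$, in exactly one of $s(S_{j,0})$ and $s(S_{j,1})$. It thereby spells a word, and the table consists of the words spelt by active names. The operations are as follows, where the word $w$ is held in $m$ bits.
\begin{itemize}
\item To \emph{clear} the table, execute $J\add\{D\}$. Every table is cleared at the start.
\item To \emph{insert} $w$, execute $\mathtt{fresh}$ and $D\add\{a\}$. Then, for each $j$, read $w_j$ and execute $S_{j,w_j}\add\{a\}$. No bit is assigned meanwhile, so $a$ holds the same name throughout. That name is active and spells $w$, and the other names are unaffected.
\item To \emph{challenge} the claim that $w$ is in the table, read each $w_j$ and execute $J\add\{S_{j,1-w_j}\}$. Then execute $\mathtt{test}(D,\{J\})$.
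\end{itemize}
In a challenge, the names that remain active are exactly those that spell $w$. So Attacker wins the final test iff the claim was true. Neither player can profit from the reading of the bits $w_j$, since a false claim about a bit and a challenge to a true one both lose.

\emph{The machine.} Represent a configuration as a word of length $2^{m'}$, with $m'$ polynomial in the length of the input. The alphabet is fixed, and the letter under the head also records the state. We may assume that the head avoids both ends of the word, and that each non-halting configuration has two successors, possibly equal. The letter at position $x$ of a successor is determined by the choice of successor and by the letters at $x-1$, $x$ and $x+1$, counted modulo $2^{m'}$.

A configuration is stored in a table as the set of codes of its pairs (position, letter). To read position $x$, Attacker chooses a letter, its code is assigned to bits, and he claims that the resulting pair is in the table. Exactly one choice makes the claim true.

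The program uses two tables. It writes the initial configuration into the first, and keeps the state of the machine in its label. In an existential state Attacker chooses the successor, and in a universal state Defender does. The program then clears the other table and lets an $m'$-bit counter run through all positions. For each position it reads three letters and inserts the new pair, noting the new state when it occurs. The tables then exchange roles. An accepting state leads to $\mathtt{test}(D,\emptyset)$, and a rejecting one to $\mathtt{test}(D,\{D\})$. Copying, incrementing, decrementing and comparing counters take polynomially many operations on bits, so the program can be produced in polynomial time.

If the machine accepts, Attacker wins by making only true claims and following an accepting strategy. If it does not, Defender wins by challenging exactly the false claims and keeping to non-accepting configurations. Finally, against a Defender who challenges exactly the false claims, Attacker can only win by simulating a whole accepting computation. This gives the bound on the number of moves.
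\end{proof}

\subsection{From games to equations}

Disjunction, explicit decontraction and recursion all duplicate their arguments. To keep the size polynomial we nest them only a constant number of times. The equation will therefore be an interpreter that finds the current label in the valuation.

\begin{lemma}[Games as equations]\label{lem:compile}
Let $\sigma$ be unbounded. From an accumulation game one can compute in polynomial time terms $T^0,T^1$ typed by $\sigma$ with the following property. If $\sem{T^0}=\sem{T^1}$, then Defender has a winning strategy. Otherwise Attacker can force a win within $d(\sem{T^0},\sem{T^1})$ moves.
\end{lemma}
\begin{proof}
\emph{Construction.} Regard $a$, the accumulators and the names as data variables. Take further data variables $b$ and $e_q$, for $q\in Q$. Let $O_q:=\{e_{q'}\mid q'\ne q\}$ and
\[
\Go_q\,\bT:=\New b.\,[e_q\add O_q\cup\{b\}]\,\bT .
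\]
Let $\bX$ and $\bY$ be two pairs of fixed-point variables. Associate with each label $q$ an equation $\Phi_q$, according to its instruction:
\[
\begin{array}{l|l}
\text{instruction at }q&\Phi_q\\\hline
\mathtt{and}(q_1,q_2)&\Go_{q_1}\bX\wedge\Go_{q_2}\bX\\
\mathtt{or}(q_1,q_2)&\Go_{q_1}\bX\vee\Go_{q_2}\bX\\
\mathtt{add}(z,W,q_1)&[z\add W]\,\Go_{q_1}\bX\\
\mathtt{fresh}(q_1)&\Go_{q_1}\bY\\
\mathtt{test}(z,W)&z\sqsubseteq W
\end{array}
\]
With $z_1,\dots,z_m$ listing the accumulators and the variables $e_q$, put
\begin{align*}
\Phi&:=\bigwedge_{q\in Q}\bigl((e_q\sqsubseteq O_q)\vee\Phi_q\bigr), &
\Psi&:=\Rec\bY.\,\New a.\,\Rec\bX.\,\Phi,\\
\bU&:=\New z_1.\cdots\New z_m.\,\Go_{q_0}\Psi, &
T^i&:=C_0[U^i].
\end{align*}
The bodies of both recursions have plain sums as sides, as required. The equation $\bU$ has no free data variables and no free fixed-point variables, so $T^0$ and $T^1$ are typed by $\sigma$. Each conjunct of $\Phi$ is built with a bounded number of operations, and $\wedge$ and $\mathsf{new}$ duplicate nothing. Outside $\Phi$ there are two recursions and one explicit decontraction. The construction therefore takes polynomial time.

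\emph{Levels.} Evaluate levels in the following environment. The value of $Y_i$ is $\sem{\Psi^i}$, and the value of $X_i$ is the interpretation of $(\Rec\bX.\Phi)^i$ under these values of $Y_0,Y_1$. Lemma~\ref{lem:rec}, applied to the two recursions, gives
\begin{equation}\label{eq:loops}
\lev\bX_\theta=\lev\Phi_\theta,\qquad\lev\Psi_\theta=\lev\bY_\theta=\ell+\lev\bX_{\theta[a\mapsto c]}\quad(c\text{ fresh}).
\end{equation}
Say that $\theta$ \emph{represents} $(q,s)$ if it agrees with $s$ on $\Acc\cup\{a\}$ and $\theta(O_q)\subsetneq\theta(e_q)$. Write $t\succ t'$ if $t=t'=\infty$ or $t'<t<\infty$. We need two facts.

First, let $\theta$ agree with $s$. By Lemmas~\ref{lem:connectives} and~\ref{lem:update}, $\lev{\Go_q\bT}_\theta=10\ell+\lev\bT_{\theta'}$. Here $\theta'$ differs from $\theta$ only at $b$ and $e_q$, and $\theta'(e_q)$ contains $\theta(O_q)$ and a fresh name. So $\theta'$ represents $(q,s)$.

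Second, let $\theta$ represent $(q,s)$. For $q'\ne q$ we have $\theta(e_{q'})\subseteq\theta(e_q)\subseteq\theta(O_{q'})$, so the conjunct of $\Phi$ for $q'$ has infinite level. In the conjunct for $q$, the equation $e_q\sqsubseteq O_q$ has finite level. Hence $\lev\bX_\theta\succ\lev{\Phi_q}_\theta$.

Combine these facts with~\eqref{eq:loops} and Lemmas~\ref{lem:connectives} and~\ref{lem:update}. Whenever $\theta$ represents a position, there are valuations $\theta_1$ and, at a branching instruction, $\theta_2$, which represent the next positions and satisfy
\[
\lev\bX_\theta\succ
\begin{cases}
\min(\lev\bX_{\theta_1},\lev\bX_{\theta_2})&\text{at }\mathtt{and},\\
\max(\lev\bX_{\theta_1},\lev\bX_{\theta_2})&\text{at }\mathtt{or},\\
\lev\bX_{\theta_1}&\text{at }\mathtt{add}\text{ and }\mathtt{fresh}.
\end{cases}
\]
At a $\mathtt{test}$, we have $\lev\bX_\theta=\infty$ iff Defender wins. By the same computations, $d(\sem{T^0},\sem{T^1})\succ\lev\bX_{\theta_0}$ for a valuation $\theta_0$ that represents the initial position.

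\emph{Strategies.} Both players can maintain a representing valuation along the play. If $\lev\bX_{\theta_0}=\infty$, Defender can keep the level infinite, so the play is infinite or ends in a test that she wins. If $\lev\bX_{\theta_0}$ is finite, Attacker can make the level decrease at every move. The play then reaches, within $\lev\bX_{\theta_0}$ moves, a test that he wins.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
If $\sigma$ is unbounded, then $\EQ(\sigma)$ is \TwoExp-hard. In particular, $\EQ(\seq{}\THREE)$ and $\EQ$ are \TwoExp-complete.
\end{theorem}
\begin{proof}
The class \TwoExp{} consists of the languages accepted by alternating machines in space $2^{n^{O(1)}}$~\cite{CKS81}, and it is closed under complement. Given a language in this class, apply Lemma~\ref{lem:machine} to a machine for its complement, and then apply Lemma~\ref{lem:compile}. An input is in the language iff the two resulting terms denote the same forest. Membership in \TwoExp{} is Theorem~\ref{thm:upper}.
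\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
For every sequent $\sigma$, the following conditions are equivalent.
\begin{enumerate}
\item $\sigma$ is bounded.
\item $\Sol(\sigma)=\sem T$ for some strict $T$ typed by $\sigma$.
\item $\EQ(\sigma)$ is decidable in polynomial time.
\end{enumerate}
If they fail, then $\EQ(\sigma)$ is \TwoExp-complete. It is decidable which case applies.
\end{theorem}
\begin{proof}
The equivalence of 1 and 3 and the last two assertions follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}, the time hierarchy theorem, and Lemma~\ref{lem:pump}.

Assume 2. When $\sem T$ is unfolded by~\eqref{eq:unfold}, all valuations have singleton values. So no sum has more summands than the size of $T$, and 1 holds.

Assume 1. Let $T$ be $\Fin(\sigma)$ with the annotation of each occurrence of a fixed-point variable replaced by that of its binder. Then $T$ is strict and typed by $\sigma$. Consider such an occurrence in $\Fin(\sigma)$, with binder $v$ and decontraction $\delta$. Suppose that $z\in V_v$ and $w\in\delta(z)\setminus\{z\}$. Since $\Fin(\sigma)$ is fully annotated, $w\notin\dom(\Gamma_v)$. So $w$ is bound on the path from $\rho_v$ to the occurrence, where the goal is again $p_v$. Moreover $w$ has the type of $z$, whose target $\rho_v$ reaches by Lemma~\ref{lem:live}. This is a pump, contrary to Lemma~\ref{lem:pump}.

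Hence $\delta$ is the identity on $V_v$, and $\delta N_v=N_v$ by Lemma~\ref{lem:live}. It follows by induction that corresponding subterms of $T$ and $\Fin(\sigma)$ have the same interpretation in the environment given by the forests $N_v$. We have just treated fixed-point variables, and the $\mathsf{gfp}$ case follows from uniqueness of fixed points. So $\sem T=\sem{\Fin(\sigma)}=\Sol(\sigma)$.
\end{proof}

\section{Application: limits of the analysis of finitary forests}\label{sec:application}

We first make the dichotomy explicit for types with one atom, and then consider two ways of establishing an equality: observing the forests, and giving a proof.

\subsection{Where equality is hard}

Let an atom have rank $0$, and let $\vec A\impl p$, with $\vec A$ nonempty, have rank one more than the largest rank in $\vec A$.

\begin{corollary}[Monatomic types]
Let $A$ contain a single atom. Then $\EQ(\seq{}A)$ is in polynomial time if $A$ has rank at most $2$, and is \TwoExp-complete otherwise.
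\end{corollary}
\begin{proof}
Up to rank $2$, no search step binds a variable, so there is no pump. From rank $3$ on, some first step binds a variable. As there is only one atom, this step is a pump with empty $\pi_0$ and $\pi_2$.
\end{proof}

The hardness does not depend on the two forests having different members.

\begin{corollary}[Forests containing all solutions]
For unbounded $\sigma$, the problem $\EQ(\sigma)$ remains \TwoExp-hard on pairs of terms whose interpretations both have exactly the solutions of $\sigma$ as members.
\end{corollary}
\begin{proof}
The terms of Lemma~\ref{lem:compile} have the form $\lambda\vec x.E^i$, where $E^0$ and $E^1$ are single summands with the same head and no free fixed-point variables. Let $\rho_\sigma=(\seq{\Delta_0}{p_0})$. Add to both sums the summands $y\tup{\Fin(\seq{\Delta_0}{A_j})}_j$, for all $(y:\vec A\impl p_0)\in\Delta_0$. These denote the summands of $\Sol(\rho_\sigma)$. So all solutions are now members, and by typing there are no other members.

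If $\sem{E^0}=\sem{E^1}$, the enlarged forests are equal. Conversely, if the enlarged forests are equal, then either $\sem{E^0}=\sem{E^1}$ or both are summands of $\Sol(\rho_\sigma)$. That sum has only one summand with a given head, so $\sem{E^0}=\sem{E^1}$ in either case.
\end{proof}

\subsection{Observations and proofs}

By Theorem~\ref{thm:upper}, observation to doubly exponential depth always settles equality. Such depths are really needed.

\begin{corollary}[Depth of observation]\label{cor:depth}
Let $\sigma$ be unbounded. For every $m\ge1$ there are terms $T,T'$ typed by $\sigma$, of size polynomial in $m$, such that $2^{2^m}\le d(\sem T,\sem{T'})<\infty$.
\end{corollary}
\begin{proof}
Take a deterministic machine that, on an input of length $m$, runs a counter of $2^m$ bits through all its values and then accepts. Apply Lemmas~\ref{lem:machine} and~\ref{lem:compile}.
\end{proof}

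A \emph{proof system} for $\EQ(\sigma)$ is a polynomial-time decidable relation between instances and strings, called proofs, such that exactly the positive instances have proofs.

\begin{corollary}[Length of proofs]\label{cor:proofs}
Let $\sigma$ be unbounded. There is $\alpha>0$ such that every proof system for $\EQ(\sigma)$ has infinitely many positive instances whose shortest proof is longer than $2^{n^\alpha}$, where $n$ is the size of the instance.
\end{corollary}
\begin{proof}
By the time hierarchy theorem, some language in \TwoExp{} cannot be decided in time $O(2^{2^n})$. By Theorem~\ref{thm:lower}, it reduces to $\EQ(\sigma)$, with instances of size at most $n^k$ for some $k$ and all large $n$. Put $\alpha:=1/(2k)$. Suppose that all but finitely many positive instances had proofs within the stated length. Trying all such proofs would decide the language in time $2^{O(2^{\sqrt n})}$, a contradiction.
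\end{proof}

\section{Final remarks}\label{sec:final}

\textbf{Contribution.} We have determined the complexity of equality in the typed finitary calculus of~\cite{EMP21} at every sequent. The effective treatment of forests begun there does extend to equality. But as soon as a sequent needs decontraction for its solution space, equality at that sequent takes doubly exponential time, whatever method is used. Theorem~\ref{thm:upper} shows that the second exponential requires both decontraction and annotations that omit part of the context. The representation $\Fin(\sigma)$ uses only the first of these, so an implementation has a reason to forbid the second.

\medskip
\textbf{Related work.} The closest work is~\cite{EMP21}, together with the procedures for inhabitation, finiteness and counting in~\cite{EMP19a,EMP19b}. Those procedures analyse one solution space. We know of no earlier upper or lower bound for comparing two finitary forests.

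Grabmayer and Rochel~\cite{GR14} decide in almost quadratic time whether two lambda-terms with $\mathsf{letrec}$ have the same unfolding. Their calculus has binding and cycles, but no sums. Finite-state processes have sums and cycles but no binding, and their bisimilarity is polynomial~\cite{KS90}; Lemma~\ref{lem:summary} uses the same kind of refinement. With name generation and finitely many registers, each holding one name, Murawski, Ramsay and Tzevelekos~\cite{MRT15} show that bisimilarity is \textsf{EXPTIME}-complete under the general register disciplines. They too simulate alternating machines. Our bound is one exponential higher, although finitary forests have no guards on names and no assignment instruction.

Registers that hold sets of names appear in history-register automata~\cite{GT16} and in register set automata~\cite{HHL}. These automata can test membership, and their emptiness problems are Ackermann-complete. Classifying names by the registers that contain them, as our profiles do, is an idea used in those papers. There the names in each class have to be counted, whereas we need only know which classes are inhabited.

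The Boolean connectives of Section~\ref{sec:equations} follow the gadgets of Balc\'azar, Gabarr\'o and S\'antha~\cite{BGS92} and the technique that Jan\v car and Srba call Defender's forcing~\cite{JS08}. Claims and challenges are a customary way of programming games. The steps particular to the present calculus are the explicit decontraction of Lemma~\ref{lem:update} and the interpreter of Lemma~\ref{lem:compile}.

\medskip
\textbf{Only seemingly related work.} Provability in implicational logic is \textsf{PSPACE}-complete~\cite{Sta79}. That hardness comes from varying the sequent, and plays no role once the sequent is fixed. Language inclusion for the nominal tree automata of Prucker and Schr\"oder~\cite{PS24} also has a doubly exponential upper bound. Those automata remember boundedly many names, and inclusion compares sets of terms. Equality of forests also compares the places where choices are made.

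\medskip
\textbf{Future work.} We have not determined whether the exponential bound for strict or fully annotated terms is optimal, nor whether Proposition~\ref{prop:pspace} is. It would also be worth studying equality when sums are multisets. Decontraction is then no longer idempotent, so the proof of Lemma~\ref{lem:update} fails, and profiles would have to record multiplicities.

\end{document}
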